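# Which Kernels Have Compressible Precision Matrices? A Classification for Inducing Point Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For several Fourier-type approximations of Gaussian processes (GPs), Hankel–Toeplitz structure reduces the $M\times M$ precision matrix to $\mathcal O(M)$ numbers with no loss. We ask for which kernels some placement of $M$ inducing points gives such a reduction, through any structure at all. We answer this in every input dimension $D\ge2$ for all scale mixtures of squared exponential kernels. These are the continuous, decaying, isotropic kernels that are valid in all dimensions.

If the mixture is infinite, as it is for the Matérn and rational quadratic kernels, then all $M(M+1)/2$ entries are needed *for every set of inducing points*. A reduction to $\mathcal O(M)$ numbers is possible if and only if the mixture is finite and the ratios of its lengthscales are algebraic numbers. In that case the matrix of $N\ge M$ observations can be computed exactly in $\mathcal O(NM)$ operations, on a grid or an arbitrarily small perturbation of one.

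## 1 Introduction

Gaussian process regression with $N$ observations costs $\mathcal O(N^3)$ operations in its standard form. An expansion in $M\ll N$ basis functions lowers this to $\mathcal O(NM^2)$. Most of that cost goes into the *precision matrix*, which sums the pairwise products of the basis functions over the data.

Viset et al. (2024) showed that for polynomial and equispaced trigonometric bases this matrix is assembled from Hankel and Toeplitz matrices. It can then be stored in $\mathcal O(M)$ numbers, which take $\mathcal O(NM)$ operations to compute. They stress that the structure comes from the basis rather than the kernel. They also remark that inducing point methods generally lack it, even on a grid.

For inducing point methods, however, the basis *is* the kernel: it consists of translates of the kernel to points that the user may choose. The absence of one pattern on one kind of point set also leaves room for other patterns and other point sets. We therefore ask:

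> For which kernels can inducing points be placed so that the precision matrix is determined exactly by $\mathcal O(M)$ numbers?

We settle this for scale mixtures of squared exponential (SE) kernels in dimension $D\ge2$.

- If the mixture has infinitely many lengthscales, the pairwise products of kernel translates are linearly independent for every finite set of centres (Theorem 1). No continuous summary of the data can save even one number.
- If the mixture is finite, the number of degrees of freedom equals the size of an explicit sumset, up to a constant factor (Theorem 2). Grids give $\mathcal O(M)$ exactly when the squared lengthscales have rational ratios. Other point sets extend this to algebraic ratios and no further (Corollaries 1–3).

## 2 Background

Let $f\sim\mathcal{GP}(0,\kappa)$ be observed at $x_1,\dots,x_N\in\mathbb R^D$ with Gaussian noise of variance $\sigma^2$, and collect the observations in $y$. Except in Section 4, we assume $D\ge2$. Implied constants may depend on $D$ and $\kappa$.

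### 2.1 Inducing Point Approximations

Let $Z=\{z_1,\dots,z_M\}\subset\mathbb R^D$ be distinct inducing points with kernel matrix $K_{ZZ}$. Put $\phi_i(x)=\kappa(x,z_i)$ and $\Phi_{ni}=\phi_i(x_n)$. The usual sparse posterior mean (Quiñonero-Candela & Rasmussen, 2005; Titsias, 2009) is

$$\phi(x_\star)^\top\big(C+\sigma^2K_{ZZ}\big)^{-1}\Phi^\top y,\qquad C=\Phi^\top\Phi,\qquad C_{ij}=\sum_{n=1}^N\phi_i(x_n)\phi_j(x_n).$$

Following Viset et al. (2024), we call $C$ the precision matrix. The posterior covariance and the variational bound of Titsias (2009) depend on the data only through $C$, $\Phi^\top y$, $y^\top y$ and $N$.

### 2.2 Isotropic Kernels

We study the kernels

$$\kappa(x,x')=\psi(|x-x'|^2),\qquad \psi(u)=\int_{(0,\infty)}e^{-au}\,\mu(da),\tag{1}$$

where $\mu$ is a finite, nonzero, positive measure. By Schoenberg (1938), these are exactly the nonzero continuous isotropic kernels that vanish at infinity and are positive definite in every dimension. The matrix $K_{ZZ}$ is strictly positive definite, since this holds for each SE kernel. Hence the $\phi_i$ are linearly independent.

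Let $A\subset[0,\infty)$ be the closed support of $\mu$. An SE kernel with lengthscale $\ell$ has $A=\{1/(2\ell^2)\}$. For the Matérn, rational quadratic and other powered exponential kernels, $\mu$ is proportional to an inverse gamma, gamma and one-sided stable law, respectively, so $A$ is infinite.

The function $\psi$ is holomorphic for $\operatorname{Re}u>0$. There it satisfies $|\psi(u)|\le\psi(\operatorname{Re}u)\le\psi(0)$, and it tends to zero as $\operatorname{Re}u\to\infty$.

## 3 Methods

Our results are two theorems, one for infinite and one for finite mixtures. We first define compression in a way that does not favour any particular matrix pattern, and then collect the tools for the proofs.

### 3.1 Degrees of Freedom of the Precision Matrix

Define

$$r(Z)=\dim\operatorname{span}\{\phi_i\phi_j:1\le i\le j\le M\}.$$

This number is unchanged by an invertible change of basis, such as whitening. It is the size of the smallest exact summary of the data, even if nonlinear summaries are allowed.

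**Lemma 1.** *Let $\mathcal X\subset\mathbb R^D$ be nonempty and open, and let $N\ge r(Z)$. The least $k$ for which there is a continuous map $\Gamma:\mathcal X^N\to\mathbb R^k$ whose value determines $C$ is $k=r(Z)$.*

*Proof.* Write $r=r(Z)$. Choose a basis $F=(f_1,\dots,f_r)$ of the span from among the products. The vector $\sum_nF(x_n)$ consists of $r$ entries of $C$, and it determines the others.

Conversely, the partial derivatives $\partial_dF(x)$ with $x\in\mathcal X\setminus Z$ span $\mathbb R^r$. Otherwise a nontrivial combination of $f_1,\dots,f_r$ would be constant on a ball. It is real analytic on the connected set $\mathbb R^D\setminus Z$ and vanishes at infinity, so it would be zero.

Choose $r$ independent vectors $\partial_{d_n}F(x_n)$. Move each $x_n$ by $t_n$ along axis $d_n$, keeping the remaining data fixed. By the inverse function theorem, $(t_1,\dots,t_r)\mapsto C$ is injective near zero. Thus $\Gamma$ gives a continuous injection of a ball in $\mathbb R^r$ into $\mathbb R^k$. Invariance of domain gives $k\ge r$. ∎

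### 3.2 Tools from Complex Analysis

Call a quantity $f(R)$ *negligible* if $e^{KR}f(R)\to0$ as $R\to\infty$, for every $K$. We use three classical facts.

**(F1) Landau's theorem** (Widder, 1941, Ch. II, Theorem 5b). If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then that real point is a singularity.

**(F2) The two-constants theorem** (Ransford, 1995, §4.3). Let $\Omega\subset\mathbb C$ be a domain, $J\subset\Omega$ a nondegenerate closed segment or circular arc, and $E\subset\Omega$ compact. There are a compact $E'\subset\Omega$ and $\vartheta\in(0,1]$ such that every holomorphic $f$ on $\Omega$ satisfies

$$\max_E|f|\le\big(\max_J|f|\big)^{\vartheta}\big(\max_{E'}|f|\big)^{1-\vartheta}.$$

In particular, a family $f_R$ that stays bounded on $E'$ and is negligible on $J$ is negligible on $E$.

**(F3)** Let $g$ be bounded and continuous for $\operatorname{Re}\tau\ge0$, holomorphic in the interior, and negligible on the positive axis. Then $g=0$.

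To see (F3), apply the Phragmén–Lindelöf principle to $e^{K\tau}g(\tau)$ in each of the two quadrants. This shows that the function is bounded on the half-plane, and hence bounded by its supremum on the imaginary axis. So $|g(\tau)|\le e^{-K\operatorname{Re}\tau}\sup|g|$ for every $K>0$.

### 3.3 Gaussian Mixtures and the Heat Equation

A signed mixture of Gaussians over both location and scale can vanish identically. The next lemma limits where such cancellation can occur.

**Lemma 2.** *Let $\nu$ be a compactly supported finite signed measure on $\mathbb R\times\mathbb R^D$ such that*

$$\int e^{-s|x|^2+2w\cdot x}\,\nu(ds,dw)=0\qquad\text{for all }x\in\mathbb R^D.$$

*Let $I$ be an open interval. Suppose that for each $s\in I$ the slice $\{w:(s,w)\in\operatorname{supp}\nu\}$ lies in a compact Lebesgue-null set $K_s$ with connected complement. Then $\nu=0$ on $I\times\mathbb R^D$.*

*Proof.* The transform $\hat\nu(\lambda,x)=\int e^{-s\lambda+2w\cdot x}\,d\nu$ is entire on $\mathbb C\times\mathbb C^D$. It vanishes when $\lambda=x\cdot x$, where the dot product is bilinear. Therefore $\hat\nu/(\lambda-x\cdot x)$ is entire.

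A constant coefficient differential equation with compactly supported right-hand side has a compactly supported distributional solution exactly when the Fourier–Laplace transform of the right-hand side, divided by the symbol, is entire (Hörmander, 1990, Theorem 7.3.2). So there is a compactly supported $U$ with

$$\big(\partial_s-\tfrac14\Delta_w\big)U=\nu.$$

Since $U$ has compact support, it equals the convolution of $\nu$ with the heat kernel, so it is locally integrable. Off $\operatorname{supp}\nu$ it solves the homogeneous heat equation, so there it is smooth, and real analytic in $w$.

For $s\in I$, the function $U(s,\cdot)$ is analytic on the connected set $\mathbb R^D\setminus K_s$ and vanishes for large $|w|$. It therefore vanishes on that whole set. By Fubini's theorem, $U=0$ almost everywhere on $I\times\mathbb R^D$, and so $\nu=0$ there. ∎

### 3.4 Main Results

The first theorem makes no genericity or separation assumption on the inducing points.

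**Theorem 1.** *Let $D\ge2$, and let $\kappa$ be a kernel of the form (1) with $A$ infinite. For every set $Z$ of $M$ distinct points, the products $\phi_i\phi_j$ with $i\le j$ are linearly independent. That is,*

$$r(Z)=M(M+1)/2.$$

*Proof.* Suppose that

$$\sum_{i,j}c_{ij}\phi_i\phi_j=0\tag{2}$$

on $\mathbb R^D$, for a nonzero real symmetric matrix $c$. We show in turn that $\psi$ is meromorphic, that $\psi$ is entire, that $A$ is bounded, and that $A$ is finite.

Discard the points whose row of $c$ is zero. At least two points remain. Let $z_1$ be a vertex of their convex hull. Choose orthonormal coordinates in which $z_1=0$ and every other $z_j$ has negative first coordinate. Then (2) reads

$$c_{11}\phi_1^2+\phi_1L+Q=0,\qquad L=2\sum_{j\ge2}c_{1j}\phi_j,\qquad Q=\sum_{i,j\ge2}c_{ij}\phi_i\phi_j.\tag{3}$$

For $x=\xi+\mathrm i\eta\in\mathbb C^D$, put $u_j(x)=(x-z_j)\cdot(x-z_j)$ and $\phi_j=\psi(u_j)$. We have

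$$\operatorname{Re}u_j=|\xi-z_j|^2-|\eta|^2.$$

For $\beta\ge0$, let $\Omega_\beta$ be the open set on which $\operatorname{Re}u_j>-\beta$ for all $j$. Shrinking $\eta$ retracts it onto $\mathbb R^D$ or $\mathbb R^D\setminus Z$, so it is connected. By the identity theorem, (3) holds on $\Omega_\beta$ whenever $\psi$ is holomorphic for $\operatorname{Re}u>-\beta$. In particular it holds on $\Omega_0$.

Let $\Pi=\mathbb C^2\times\{0\}\subset\mathbb C^D$. For $u\in\mathbb C$ and $\omega\ne0$, define the point $x(u,\omega)\in\Pi$ by

$$x^{(1)}+\mathrm ix^{(2)}=u/\omega,\qquad x^{(1)}-\mathrm ix^{(2)}=\omega.$$

The variables $(u,\omega)$ are holomorphic coordinates on a dense open subset of $\Pi$. With $\alpha_j=z_j^{(1)}+\mathrm iz_j^{(2)}$, we have

$$u_1=u,\qquad u_j=u-\alpha_j\omega-\bar\alpha_j\,u/\omega+|z_j|^2.\tag{4}$$

Our choice of coordinates gives $\operatorname{Re}\alpha_j<0$ for $j\ge2$.

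**Step 1: $\psi$ extends meromorphically to $\mathbb C$.** Let $\omega\to+\infty$ along the real axis. By (4), $\operatorname{Re}u_j\to\infty$ for each $j\ge2$, uniformly for bounded $u$. Taking $u=1$ in (3) gives $c_{11}\psi(1)^2=0$. Thus $c_{11}=0$, and (3) becomes

$$\phi_1L=-Q.\tag{5}$$

The first row of $c$ is nonzero, so $L\not\equiv0$. After a rotation that fixes the first axis, we may assume that $L\ne0$ at some real point of $\Pi\setminus Z$.

Let $G$ be the subset of $\Pi$ on which $\operatorname{Re}u_j>0$ for all $j\ge2$. It is connected, by the same retraction as before. Both $L$ and $Q$ are holomorphic on $G$, and $L$ is not identically zero there.

Fix $R>0$. The closed disc $\{x(u,\omega):|u|\le R\}$ lies in $G$ for a nonempty open set of $\omega$. These discs cover an open subset of $G$, so on one of them $L$ is not identically zero. On that disc, $-Q/L$ is a meromorphic function of $u$, and by (5) it equals $\psi(u)$ when $\operatorname{Re}u>0$. Since $R$ is arbitrary, the claim follows.

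**Step 2: the integral in (1) converges for all $u\in\mathbb C$.** Suppose instead that its abscissa of convergence $-\beta$ is finite. By (F1) and Step 1, $-\beta$ is a pole. Hence $\psi(u)\to\infty$ as $u\downarrow-\beta$. Since $\psi(0)<\infty$, we have $\beta>0$.

Among the indices $j\ge2$ with $c_{1j}\ne0$, fix one that minimizes $|z_j|$. Take a real unit vector $e\perp z_j$, and put

$$x_\theta(t)=t z_j+\mathrm i\,\theta\sqrt{\beta+t^2|z_j|^2}\;e,\qquad 0\le t\le\tfrac12,\quad 0\le\theta\le1.$$

At these points $u_1$ is real, and it decreases to $-\beta$ as $\theta\uparrow1$. Moreover,

$$\operatorname{Re}u_l=u_1+|z_l|^2-2t\,z_j\cdot z_l.\tag{6}$$

For small $t$, we have $|z_l|^2-2t\,z_j\cdot z_l>0$ for all $l\ge2$. Then $x_\theta(t)\in\Omega_\beta$ for $\theta<1$. As $\theta\uparrow1$, the factor $\phi_1$ tends to infinity, while $L$ and $Q$ have finite limits. So (5) gives $L(x_1(t))=0$ for all small $t$.

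Now consider any $l\ne j$ with $c_{1l}\ne0$. Since $|z_l|\ge|z_j|$ and $z_l\ne z_j$, we have $z_j\cdot z_l<|z_l|^2$. By (6), $\phi_l(x_1(t))$ is analytic on the whole interval $[0,\frac12]$. The remaining term of $L$ is a nonzero multiple of

$$\phi_j(x_1(t))=\psi\big(-\beta+(1-2t)|z_j|^2\big).$$

This is analytic on $[0,\frac12)$ and unbounded as $t\uparrow\frac12$. Thus $L(x_1(t))$ is analytic on $[0,\frac12)$, zero near $t=0$, and unbounded. This is a contradiction.

Consequently $\psi$ is entire, and (5) holds on all of $\mathbb C^D$.

**Step 3: $A$ is bounded.** Suppose not. For every $K>0$ we then have $\mu([K,\infty))>0$, and $\psi(-t)\ge\mu([K,\infty))e^{Kt}$ for $t\ge0$. So $1/\psi(-\delta R)$ is negligible for each $\delta>0$. We show that this forces $L$ to vanish on $\Pi$.

Put $F_R(v,\omega)=L(x(Rv,R\omega))$. At the point $x(Rv,R\omega)$, equation (4) gives

$$u_1=Rv,\qquad u_j=R(v-\alpha_j\omega)-\bar\alpha_jv/\omega+|z_j|^2.$$

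Consider the open set

$$W=\Big\{(v,\omega):\ \omega\ne0,\ \operatorname{Re}v>\max_{j\ge2}\operatorname{Re}(\alpha_j\omega)\Big\}.$$

On each compact subset of $W$, we have $\operatorname{Re}u_j>0$ for all $j\ge2$ once $R$ is large. There $L$ and $Q$ are bounded independently of $R$.

Choose $\delta>0$ and a nondegenerate closed arc $J$ of the unit circle around $1$ such that $\operatorname{Re}(\alpha_j\omega)\le-3\delta$ for all $\omega\in J$ and $j\ge2$. Put $\rho=2\max_j|\alpha_j|$. Then $W$ contains both

$$\{\operatorname{Re}v>-3\delta\}\times J\qquad\text{and}\qquad\{\rho\}\times\{0<|\omega|<2\}.$$

On $[-2\delta,-\delta]\times J$, equation (5) gives $|F_R|\le|Q|/\psi(-\delta R)$, which is uniformly negligible. Apply (F2) in the variable $v$ on the half-plane $\operatorname{Re}v>-3\delta$. It shows that $F_R(\rho,\omega)$ is negligible uniformly for $\omega\in J$. Then apply (F2) in the variable $\omega$ on the punctured disc. It shows that

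$$\max_{|\omega|=1}|F_R(\rho,\omega)|\quad\text{is negligible.}\tag{7}$$

Expand $L(x(u,\omega))=\sum_{n\in\mathbb Z}L_n(u)\,\omega^n$. Each coefficient $L_n$ is entire. We estimate it by Cauchy's inequality on two different circles.

- Take $u=\rho R$ and $|\omega|=R$. By (7), $L_n(\rho R)$ is negligible.
- Take $u\ne0$ and $|\omega|=|u|^{1/2}$. By (4), $\operatorname{Re}u_j\ge\operatorname{Re}u-\rho|u|^{1/2}$. So there is a constant $B$ with

$$|L_n(u)|\le B|u|^{-n/2}\qquad\text{whenever }\operatorname{Re}u\ge\rho|u|^{1/2}.\tag{8}$$

For $\operatorname{Re}\tau\ge0$, let $\chi=\sqrt\tau+\rho$, using the principal root. Then

$$\operatorname{Re}\chi^2\ge\sqrt2\,\rho|\tau|^{1/2}+\rho^2\ge\rho|\chi|.$$

By (8), the function $g(\tau)=\chi^nL_n(\chi^2)$ is bounded on the closed right half-plane. It is negligible on the positive axis, where $\chi^2\ge\tau$. By (F3), $g=0$.

Hence every $L_n$ vanishes, and $L=0$ on $\Pi$. This contradicts the choice of $\Pi$ in Step 1.

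**Step 4: $A$ is finite.** We now know that $A$ is compact. Let $\nu_{ij}$ be the image of the positive measure $e^{-a|z_i|^2-b|z_j|^2}\mu(da)\mu(db)$ under the map

$$(a,b)\mapsto(s,w)=(a+b,\ az_i+bz_j).$$

Its support is the image of $A\times A$, and $\nu_{ij}=\nu_{ji}$. We have

$$\phi_i(x)\phi_j(x)=\int e^{-s|x|^2+2w\cdot x}\,d\nu_{ij}.$$

By (2), the measure $\nu=\sum_{i,j}c_{ij}\nu_{ij}$ satisfies the vanishing hypothesis of Lemma 2. Suppose that $A$ is infinite, and let $\bar a=\max A$. There are two cases.

*Case 1: $\bar a$ is an accumulation point of $A$.* Let $I=(2\bar a-\varepsilon,2\bar a)$ for a small $\varepsilon>0$. If $a,b\in A$ and $a+b=s$, then $|a-b|\le2\bar a-s$. So the slice of $\operatorname{supp}\nu_{ij}$ at $s\in I$ lies in the segment

$$\Sigma_{ij}(s)=\Big\{\tfrac s2(z_i+z_j)+\theta\big(\bar a-\tfrac s2\big)(z_i-z_j):\ |\theta|\le1\Big\}.$$

Segments with a common centre form a star. For small $\varepsilon$, the different stars lie in disjoint closed balls about their centres. A point of such a ball that is not on the star can leave the ball radially without meeting the star. Since $D\ge2$, the union of the stars is therefore a null set with connected complement. Lemma 2 gives $\nu=0$ on $I\times\mathbb R^D$.

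Choose $i,j$ with $c_{ij}\ne0$ and $|z_i-z_j|$ maximal. By Step 1, $i\ne j$. Choose $b\in A\cap(\bar a-\varepsilon,\bar a)$, and put $(s,w)=(\bar a+b,\ \bar az_i+bz_j)$. This point lies in $\operatorname{supp}\nu_{ij}$, and $w$ is an endpoint of $\Sigma_{ij}(s)$.

Suppose that also $w\in\Sigma_{kl}(s)$ with $c_{kl}\ne0$. The two segments then have the same centre, and $z_i-z_j=\theta(z_k-z_l)$ with $|\theta|\le1$. Maximality forces $|\theta|=1$, so $\{k,l\}=\{i,j\}$. Near $(s,w)$ we thus have $\nu=2c_{ij}\nu_{ij}\ne0$, a contradiction.

*Case 2: $\bar a$ is isolated in $A$.* Let $a^*$ be the largest accumulation point of $A$. Choose $\varepsilon>0$ with $A\setminus\{\bar a\}\subset[0,\bar a-2\varepsilon]$, and let

$$I=(\bar a+a^*-\varepsilon,\ \bar a+a^*+\varepsilon).$$

If $a,b\in A\setminus\{\bar a\}$ and $a+b\in I$, then both exceed $a^*+\varepsilon$. There are only finitely many such pairs. So within $I\times\mathbb R^D$, and outside a finite set, $\operatorname{supp}\nu_{ij}$ lies in $\mathcal L_{ij}\cup\mathcal L_{ji}$, where

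$$\mathcal L_{ij}=\{(\bar a+b,\ \bar az_i+bz_j):b\in\mathbb R\}.$$

All slices are finite, so Lemma 2 again gives $\nu=0$ on $I\times\mathbb R^D$.

Different ordered pairs give different lines, since the direction determines $z_j$ and the point with $s=\bar a$ determines $z_i$. Fix $i\ne j$ with $c_{ij}\ne0$. Infinitely many $b\in A$ satisfy $|b-a^*|<\varepsilon$. For one of them, the corresponding point of $\mathcal L_{ij}$ avoids all the other lines and the finite exceptional set. Near this point $\nu=2c_{ij}\nu_{ij}\ne0$, a contradiction.

So the relation (2) forces $A$ to be finite, which proves the theorem. ∎

It remains to treat finite mixtures

$$\psi(u)=\sum_{p=1}^P\pi_pe^{-a_pu},\qquad \pi_p>0,\qquad a_p=\frac1{2\ell_p^2}\ \text{ distinct}.\tag{9}$$

For these, define

$$S(Z)=\{(a_p+a_q,\ a_pz_i+a_qz_j):\ 1\le p,q\le P,\ 1\le i,j\le M\}.$$

For $(s,w)\in S(Z)$, put

$$g_{s,w}(x)=e^{-s|x-w/s|^2},\qquad\gamma(s,w)=\sum_{n=1}^Ng_{s,w}(x_n).$$

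**Theorem 2.** *For the kernel (9) and every $Z$,*

$$P^{-2}|S(Z)|\le r(Z)\le|S(Z)|.$$

*The precision matrix is recovered from the $|S(Z)|$ numbers $\gamma(s,w)$ by*

$$C_{ij}=\sum_{p,q}\pi_p\pi_q\exp\Big(-\frac{a_pa_q}{a_p+a_q}|z_i-z_j|^2\Big)\,\gamma(a_p+a_q,\ a_pz_i+a_qz_j).\tag{10}$$

*Proof.* Completing the square gives the Gaussian product rule

$$e^{-a|x-z|^2}e^{-b|x-z'|^2}=e^{-\frac{ab}{a+b}|z-z'|^2}\,g_{a+b,\ az+bz'}(x).$$

This proves (10) and the upper bound.

The functions $g_{s,w}$ are linearly independent, because along a generic ray the ratio of any two tends to zero or infinity. Each product $\phi_i\phi_j$ is a positive combination of at most $P^2$ of them, and each of them occurs in some product. A basis of $r(Z)$ products spans all the products, so it must involve every $g_{s,w}$. Hence $|S(Z)|\le P^2r(Z)$. ∎

By a *grid* we mean a set $z_0+h\prod_{d=1}^D\{1,\dots,m_d\}$, so that $M=\prod_dm_d$. On grids, only the two extreme behaviours occur.

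**Corollary 1.** *Let $\kappa$ be given by (9), and let $Z$ be a grid.*

1. *If all ratios $\ell_p^2/\ell_q^2$ are rational, then $r(Z)\le|S(Z)|=\mathcal O(M)$. For a single SE kernel, $r(Z)=\prod_d(2m_d-1)$, and $C$ is the entrywise product of a data-independent multilevel Toeplitz matrix and a multilevel Hankel matrix.*
2. *If some ratio $\ell_p^2/\ell_q^2$ is irrational, then $r(Z)=M(M+1)/2$.*

*Proof.* The proof is in Appendix A. ∎

For algebraic ratios, an arbitrarily small perturbation of the grid restores the compression.

**Corollary 2.** *Suppose that all ratios $\ell_p/\ell_q$ in (9) are algebraic, and let $0<\varepsilon<\frac12$. The points of any grid of spacing $h$ can be moved by at most $\varepsilon h$ in each coordinate so that the resulting set satisfies $r(Z)\le|S(Z)|=\mathcal O(\varepsilon^{-D}M)$.*

*Proof.* The proof is in Appendix B. ∎

We can now answer the question in the introduction.

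**Corollary 3 (classification).** *Let $D\ge2$, and let $\kappa$ be of the form (1). There are arbitrarily large sets $Z$ with $r(Z)=\mathcal O(|Z|)$ if and only if $\kappa$ is a finite sum of SE kernels whose lengthscale ratios are algebraic.*

*Proof.* The proof is in Appendix C. ∎

### 3.5 Outlook and Practical Use

For the kernels in Corollary 3, the results give the following scheme.

> **Algorithm 1: Exact inducing point regression from a compressed precision matrix**
>
> 1. Take $Z$ from Corollary 1 or 2, and tabulate $S(Z)$ once.
> 2. Accumulate $\gamma$ and $\Phi^\top y$ in one pass over the data, using $\mathcal O(NM)$ operations and $\mathcal O(M)$ memory.
> 3. Assemble $C$ from (10), using $\mathcal O(M^2)$ operations.
> 4. Evaluate the posterior or the variational bound, using $\mathcal O(M^3)$ operations.

The summary is additive over data sets, so separate agents can merge their data by exchanging $\mathcal O(M)$ numbers. Unlike the summary of Viset et al. (2024), it depends on the lengthscales. It must be recomputed when they are rescaled, and their ratios must be held fixed.

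The product rule also rewrites any quadratic form $\phi(x)^\top B\phi(x)$ as a combination of $|S(Z)|$ Gaussians. After this precomputation, each predictive variance costs $\mathcal O(M)$ operations.

For the kernels in Theorem 1, the function $\phi(x)^\top B\phi(x)$ on any open set determines the symmetric matrix $B$. So for given $\kappa$ and $Z$, the predictive variances determine the entire predictive covariance.

Theorem 1 concerns exact representation. It does not exclude approximate compression, and it is not a lower bound of order $NM^2$ on running time.

## 4 Examples

We give exact examples in place of timing experiments. The first shows the size of the gap, and the others show that the hypotheses of Theorem 1 matter.

**An $80\times80$ grid.** With an SE kernel, the precision matrix has $159^2=25{,}281$ degrees of freedom. With an isotropic Matérn kernel it has $20{,}483{,}200$, wherever the $6400$ points are moved. The same holds for $\psi(u)=\int_1^{1+\varepsilon}e^{-au}\,da$, although this kernel is entire and, after normalization, arbitrarily close to an SE kernel.

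**One dimension and tensor products.** Theorem 1 fails for $D=1$. For $\psi(u)=1/(1+u)$, partial fractions place each $\phi_i\phi_j$ with $i\ne j$ in the span of the $2M$ functions $1/(x-z_l\pm\mathrm i)$. So $r(Z)\le3M$ for every $Z$.

Now take the Matérn kernel of smoothness $k+\frac12$ and decay rate $\lambda$. On each of the $M+1$ intervals cut out by $Z$, every product is a polynomial of degree at most $2k$ times $1$, $e^{2\lambda x}$ or $e^{-2\lambda x}$. So $r(Z)\le3(2k+1)(M+1)$. These dimensions multiply for product kernels on Cartesian product sets. Thus tensor product Matérn kernels of half-integer smoothness compress to $\mathcal O(M)$ numbers, while their isotropic counterparts do not compress at all.

**A common lengthscale.** For a unit vector $e$, put $q_\pm=1+|x\mp e|^2$ and $q_0=2+|x|^2$. Since $q_++q_-=2q_0$,

$$\frac1{q_0q_+}+\frac1{q_0q_-}=\frac2{q_+q_-}.$$

Independence can therefore fail if each centre has its own lengthscale.

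**Pairs rather than triples.** Let $z_1,\dots,z_4$ be the corners of a rectangle in cyclic order, and put $q_i=1+|x-z_i|^2$. Then $q_1+q_3=q_2+q_4$. Dividing by $q_1q_2q_3q_4$ gives a linear relation among *triple* products of rational quadratic basis functions.

## 5 Related Work

The closest work is that of Viset et al. (2024), which builds on the Toeplitz structure used by Greengard et al. (2023) for equispaced Fourier features. It gives sufficient conditions for $\mathcal O(M)$ storage, but no lower bounds. Structured kernel interpolation (Wilson & Nickisch, 2015) also admits summaries of size $\mathcal O(M)$ (Yadav et al., 2021), but only after the kernel translates are replaced by local interpolants. Our results concern the unmodified translates.

The Gaussian product rule is classical and underlies the use of Gaussian orbitals in quantum chemistry (Boys, 1950). Gröchenig (2020) used its form on a grid for phase retrieval. The upper bound in Theorem 2 is a direct application of this rule. Our main contribution is the converse in Theorem 1: within the class (1), there is no other source of exact compression.

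Linear dependence among products of basis functions has been studied in density matrix theory (Harriman, 1986). For Laplacian eigenfunctions, independence is known generically, for squares (Privat & Sigalotti, 2010) and for general products (Fürst et al., 2026). Theorem 1 concerns kernel translates and holds for every configuration. We are not aware of an earlier result of this kind for the class (1).

Lemma 2 belongs to the study of identifiability of Gaussian location–scale mixtures (Teicher, 1960; Bruni & Koch, 1985). The heat equation is a known obstruction in that subject (Ho & Nguyen, 2016).

The arithmetic input comes from work on sums of dilates. The contrast between algebraic and transcendental dilates appears in Konyagin & Łaba (2006) and Krachun & Petrov (2020). Appendix B uses the cut-and-project construction of Meyer (1972), and Appendix C uses the lower bound of Conlon & Lim (2023).

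## 6 Conclusion

In two or more dimensions, we have determined which scale mixtures of SE kernels allow the inducing point precision matrix to be stored exactly in $\mathcal O(M)$ numbers. They are the finite mixtures with algebraic lengthscale ratios, and for them the matrix can be computed in $\mathcal O(NM)$ operations when $N\ge M$. For every infinite mixture and every set of inducing points, all $M(M+1)/2$ entries are needed.

We have not classified kernels on the line, or isotropic kernels that are valid only in certain dimensions. The latter include compactly supported kernels, for which many products vanish.

## References

- S. F. Boys. Electronic wave functions I. *Proceedings of the Royal Society A*, 200, 1950.
- C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13, 1985.
- D. Conlon and J. Lim. Sums of transcendental dilates. *Bulletin of the London Mathematical Society*, 55, 2023. arXiv:2212.10128.
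- O. Fürst, E.-M. Hekkelman, and M. Leimbach. Generic properties of the Laplace spectrum and eigenfunctions. arXiv:2610.40859, 2026.
- P. Greengard, M. Rachh, and A. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv preprint, 2023.
- K. Gröchenig. Phase-retrieval in shift-invariant spaces with Gaussian generator. *Journal of Fourier Analysis and Applications*, 26, 2020.
- J. E. Harriman. Densities, operators, and basis sets. *Physical Review A*, 34, 1986.
- N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2016.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.
- S. Konyagin and I. Łaba. Distance sets of well-distributed planar sets for polygonal norms. *Israel Journal of Mathematics*, 152, 2006.
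- D. Krachun and F. Petrov. On the size of $A+\lambda A$ for algebraic $\lambda$. arXiv:2010.00119, 2020.
- Y. Meyer. *Algebraic Numbers and Harmonic Analysis*. North-Holland, 1972.
- Y. Privat and M. Sigalotti. The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. *ESAIM: COCV*, 16, 2010.
- J. Quiñonero-Candela and C. E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *Journal of Machine Learning Research*, 6, 2005.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.
- H. Teicher. On the mixture of distributions. *Annals of Mathematical Statistics*, 31, 1960.
- M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.
- F. Viset, A. Kullberg, F. Wesel, and A. Solin. Exploiting Hankel–Toeplitz structures for fast computation of kernel precision matrices. *Transactions on Machine Learning Research*, 2024. arXiv:2408.02346.
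- D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
- A. Wilson and H. Nickisch. Kernel interpolation for scalable structured Gaussian processes (KISS-GP). In *ICML*, 2015.
- M. Yadav, D. Sheldon, and C. Musco. Faster kernel interpolation for Gaussian processes. In *AISTATS*, 2021.

## Appendix

The appendices prove the three corollaries. We write $aZ+bZ=\{az+bz':z,z'\in Z\}$. The size of this set does not change when $Z$ is translated or rescaled. From the definition of $S(Z)$,

$$\max_{p,q}|a_pZ+a_qZ|\le|S(Z)|\le\sum_{p,q}|a_pZ+a_qZ|.\tag{11}$$

### A Proof of Corollary 1 (Use of Theorem 2 on Grids)

*Rational ratios.* Write $a_p=n_pa_0$ with positive integers $n_p$. On the integer grid, coordinate $d$ of $n_pz_i+n_qz_j$ takes at most $(n_p+n_q)m_d$ values. So $|a_pZ+a_qZ|\le(n_p+n_q)^DM$, and (11) gives $|S(Z)|=\mathcal O(M)$.

For $P=1$, Theorem 2 gives $r(Z)=|Z+Z|=\prod_d(2m_d-1)$, and (10) becomes

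$$C_{ij}=\pi_1^2\,e^{-a_1|z_i-z_j|^2/2}\cdot\sum_{n=1}^Ne^{-2a_1|x_n-(z_i+z_j)/2|^2}.$$

The first factor depends only on $z_i-z_j$ and the second only on $z_i+z_j$. They are the entries of a multilevel Toeplitz and a multilevel Hankel matrix.

*An irrational ratio.* Identify the $\mathbb Q$-span of $A=\{a_1,\dots,a_P\}$ with $\mathbb Q^n\subset\mathbb R^n$, where $n\ge2$. The polytope $\operatorname{conv}A$ has an edge that is not contained in a line through the origin. Indeed, its vertices are nonzero and its edge graph is connected, so otherwise all its vertices would lie on one such line.

Let $a$ be an endpoint of this edge, and let $b$ be the nearest other point of $A$ on it. Then $b/a$ is irrational.

Suppose that $a'+b'=a+b$ with $a',b'\in A$. The midpoint of $a'$ and $b'$ lies on the edge, which is a face, so both points lie on it. Write $a'=a+\theta'(b-a)$ and $b'=a+\theta''(b-a)$. Then $\theta',\theta''\in\{0\}\cup[1,\infty)$ and $\theta'+\theta''=1$. Hence $\{a',b'\}=\{a,b\}$.

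It follows that the only Gaussians $g_{s,w}$ in $\phi_k\phi_l$ with $s=a+b$ have $w=az_k+bz_l$ or $w=az_l+bz_k$. Since $b/a$ is irrational, the map $(i,j)\mapsto az_i+bz_j$ is injective on a grid. So $g_{a+b,\,az_i+bz_j}$ occurs in $\phi_i\phi_j$ and in no other product. The products are therefore linearly independent. ∎

### B Proof of Corollary 2 (Use of Theorem 2 on Perturbed Grids)

Let $\mathbb F\subset\mathbb R$ be the number field generated by the ratios $a_p/a_1$. Let $n$ be its degree and $\mathcal R$ its ring of integers. The Minkowski embedding $t\mapsto(t,t^*)\in\mathbb R\times\mathbb R^{n-1}$ maps $\mathcal R$ onto a lattice of full rank. Here $t^*$ lists the other conjugates of $t$, with one from each complex pair. Choose $\varrho>0$ such that every point of $\mathbb R^n$ is within distance $\varrho$ of this lattice.

Put $T=\varrho/\varepsilon$. For each integer $k\ge1$, choose $t_k\in\mathcal R$ with

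$$|t_k-kT|\le\varrho,\qquad|t_k^*|\le\varrho.$$

Then $|t_k/T-k|\le\varepsilon<\frac12$. So the set

$$Z=z_0+\frac hT\prod_{d=1}^D\{t_1,\dots,t_{m_d}\}$$

has $M$ distinct points and is a perturbation of the required size.

Choose a positive integer $n_0$ such that $\lambda_p=n_0a_p/a_1\in\mathcal R$ for all $p$. For $k,l\le m_d$, the element $t=\lambda_pt_k+\lambda_qt_l$ of $\mathcal R$ satisfies

$$|t|=\mathcal O(m_d/\varepsilon),\qquad|t^*|=\mathcal O(1).$$

This cylinder is covered by $\mathcal O(m_d/\varepsilon)$ unit cubes, each of which contains a bounded number of lattice points. So $t$ takes $\mathcal O(m_d/\varepsilon)$ values. Multiplying over $d$ gives $|a_pZ+a_qZ|=\mathcal O(\varepsilon^{-D}M)$, and (11) completes the proof. ∎

### C Proof of Corollary 3 (Use of Theorems 1 and 2 for the Classification)

Sufficiency is Corollary 2. For necessity, Theorem 1 shows that $\kappa$ must have the form (9). Suppose that some ratio $\ell_p/\ell_q$ is transcendental. Then so is $\lambda=a_q/a_p$.

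Conlon & Lim (2023, Theorem 1.1) proved that there is an absolute constant $c>0$ such that

$$|Y+\lambda Y|\ge e^{c\sqrt{\log|Y|}}\,|Y|$$

for every nonempty finite $Y\subset\mathbb R$ and every transcendental $\lambda\in\mathbb R$. Let $Y$ be the image of $Z$ under a linear functional that is injective on $Z$. Theorem 2 and (11) give

$$r(Z)\ge P^{-2}|Z+\lambda Z|\ge P^{-2}|Y+\lambda Y|\ge P^{-2}Me^{c\sqrt{\log M}}.$$

Thus $r(Z)/|Z|\to\infty$ along every sequence of sets with $|Z|\to\infty$. ∎
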